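# Limits of Decomposition in Convexification of Monomial Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study relaxations of $t\le\prod_i x_i^{b_i}$ over a box that are assembled from arbitrary convex sets sharing few variables. Suppose that the bounds satisfy $0<l_i<u_i<\infty$ and that each exponent is negative or at least one. For every $\delta>0$, we prove that the least treewidth of a convex extended formulation within a factor $\cosh\delta$ of the concave envelope lies between $K/6-2$ and $12K+3$, where $K=\sum_i\min\{1,|b_i|\ln(u_i/l_i)/\delta\}$. The lower bound holds for formulations of any size. In particular, every convex relaxation of treewidth $k$ exceeds the concave envelope of $x_1\cdots x_n$ somewhere on $[1,2]^n$ by a factor of at least $2^{\lfloor n/(3k+6)\rfloor-1}$. For equal positive exponents on $[1,r]^n$, $r>1$, the convex hull needs treewidth $\Omega(n)$ at every fixed total degree above one, while treewidth two suffices up to degree one.

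**Theorem 1** *Let $P\subseteq\mathbb R^n\times\mathbb R^k$ and $Q\subseteq\mathbb R^k\times\mathbb R^{n'}$ be convex, and let*
$$R=\{(x,y)\mid \exists z:\ (x,z)\in P,\ (z,y)\in Q\}.$$
*For any points $(x^j,y^j)\in R$, $j=0,\dots,k+1$, there are probability vectors $\mu$ and $\nu$ with disjoint supports such that*
$$\Big(\sum_j\mu_jx^j,\ \sum_j\nu_jy^j\Big)\in R\qquad\text{and}\qquad\Big(\sum_j\nu_jx^j,\ \sum_j\mu_jy^j\Big)\in R .$$

*Proof* Choose $z^j$ with $(x^j,z^j)\in P$ and $(z^j,y^j)\in Q$. By Radon's theorem [12], any $k+2$ points of $\mathbb R^k$ can be divided into two groups whose convex hulls meet. This gives $\mu$ and $\nu$ with disjoint supports and $\sum_j\mu_jz^j=\sum_j\nu_jz^j=:\bar z$. By convexity, $\bar z$ paired with either average of the $x^j$ lies in $P$, and $\bar z$ paired with either average of the $y^j$ lies in $Q$. □

## 1 Width of Convex Formulations: Motivation

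Let $N=\{1,\dots,n\}$, $H=\prod_{i\in N}[l_i,u_i]\subseteq\mathbb R^n_+$, and $m(x)=\prod_{i\in N}x_i^{b_i}$. Our object of study is
$$G=\{(x,t)\in H\times\mathbb R\mid t\le m(x)\}.\tag{1}$$
Its convex hull is the hypograph of the concave envelope $\operatorname{conc}_Hm$.

A *formulation* is a finite list of constraints on $x$, $t$, and auxiliary real variables. Each constraint requires some of the variables to lie jointly in a convex set. Neither the number of variables nor the nature of the convex sets is restricted. The formulation is a *relaxation* if its projection $R$ on $(x,t)$ satisfies $G\subseteq R\subseteq H\times\mathbb R$. Its *gap* is the least $\gamma\in[1,\infty]$ such that $t\le\gamma\operatorname{conc}_Hm(x)$ on $R$. Thus gap one means $R=\operatorname{conv}(G)$.

A *tree decomposition* of a formulation attaches a bag of variables to each node of a tree. The variables of each constraint must lie in a common bag, and the bags containing any given variable must form a nonempty subtree. The *treewidth* is the least possible size of the largest bag, minus one. Equivalently, it is the treewidth of the graph that joins variables appearing in a common constraint. *Pathwidth* is defined in the same way, with the tree required to be a path.

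A formulation *splits along a partition $(I,J)$ of $N$ with $k$ links* if there are convex sets $P$ and $Q$ such that
$$R=\{(x,t)\mid\exists z\in\mathbb R^k:\ (x_I,z)\in P,\ (z,x_J,t)\in Q\}.$$

**Lemma 1** *Let $\kappa\in[0,1]^N$ have total weight $K\ge3$. A formulation of treewidth at most $k$ splits with $k+1$ links along a partition whose parts both have weight at least $K/3$. For $n\ge2$, a formulation of pathwidth at most $k$ splits with $k+1$ links along a partition whose parts both have at least $\lfloor n/2\rfloor$ elements.*

*Proof* Give $x_i$ weight $\kappa_i$ and all other variables weight zero. The vertices of a nonnegatively weighted graph of treewidth at most $k$ can be partitioned into $V_1,X,V_2$ so that $|X|\le k+1$, no edge joins $V_1$ to $V_2$, and each of $V_1,V_2$ carries at most two thirds of the weight [5, Lemma 7.20]. We may assume that $t\notin V_1$.

Start with $I=\{i\mid x_i\in V_1\}$, and add indices with $x_i\in X$ while the weight of $I$ is below $K/3$. Each addition contributes at most $1\le K/3$, so the final weight lies in $[K/3,2K/3]$. Let $J=N\setminus I$.

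Every constraint has its variables in $V_1\cup X$ or in $V_2\cup X$. Let $z$ be a copy of the variables in $X$. Take for $P$ the projection on $(x_I,z)$ of the constraints of the first kind, and for $Q$ the projection on $(z,x_J,t)$ of those of the second kind.

For a path, let $X$ be the first bag by which at least $\lfloor n/2\rfloor$ of the $x_i$ have appeared. Let $V_1$ and $V_2$ consist of the other variables of the earlier and the later bags, respectively. Indices from $X$ can be added to $I$ until $|I|=\lfloor n/2\rfloor$. We conclude as before, exchanging the two sides if $t\in V_1$. □

**Proposition 1** *Let $H=[1,r]^n$ with $r>1$, and let $b_i=B/n$ for all $i$, where $B>0$. If $B\le1$, then $\operatorname{conv}(G)$ has a formulation of treewidth at most two. If $B>1$, then every formulation of $\operatorname{conv}(G)$ has treewidth greater than*
$$\frac n3\Big(1-\frac1B\Big)-2 .$$

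*Proof* For $B\le1$, use the bounds on $x$ together with the convex constraints
$$s_1=x_1,\qquad 0\le s_i\le s_{i-1}^{(i-1)/i}x_i^{1/i}\quad(i=2,\dots,n),\qquad t\le s_n^B.\tag{2}$$

Now let $B>1$. We first construct a face of $\operatorname{conv}(G)$ with many points. Put $b=B/n$, $h=r^b$, and
$$\Lambda(x)=\frac{(r-1)h}{h-1}+\sum_{i=1}^nh^i(x_i-1).$$
Let $\beta$ be the maximum of $m/\Lambda$ over $H$. Every maximizer has nonincreasing coordinates, because exchanging $x_i<x_{i+1}$ preserves $m$ and decreases $\Lambda$.

Fix a maximizer, and let $y\in(1,r)^p$ list its coordinates that are not at a bound. Multiply these coordinates by a number $s$ close to one. If $pb>1$, then $m-\beta\Lambda$ is strictly convex in $s$ and has a local maximum at $s=1$, which is impossible. Hence $p\le n/B$.

When $x_n=1$, replacing $x$ by $(r,x_1,\dots,x_{n-1})$ multiplies both $m$ and $\Lambda$ by $h$. Consequently, all the points
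$$x^j=(\underbrace{r,\dots,r}_{j},\,y,\,1,\dots,1),\qquad j=0,\dots,n-p,$$
are maximizers. Exactly the first $p+j$ coordinates of $x^j$ exceed one.

Suppose that $\operatorname{conv}(G)$ has a formulation of treewidth $k$ with $3(k+2)\le n-n/B$. By Lemma 1, it splits with $k+1$ links along some $(I,J)$ with $|I|,|J|\ge k+2$. Since $G$ is symmetric and $2(k+2)\le n-p$, we may number the variables so that $p+2j-1\in I$ and $p+2j\in J$ for $j=1,\dots,k+2$.

Apply Theorem 1 to $(x^{2j},m(x^{2j}))$, $j=0,\dots,k+2$. We obtain two points of $\operatorname{conv}(G)$ whose midpoint satisfies the valid inequality $t\le\beta\Lambda(x)$ with equality. Both points therefore satisfy it with equality. Their $x$-parts are then convex combinations of maximizers, and so have nonincreasing coordinates.

Let $j$ be the largest index with $\mu_j+\nu_j>0$. Then $j\ge1$, and we may assume that $\nu_j>0=\mu_j$. Consider the point that averages $x_I$ with $\mu$ and $x_J$ with $\nu$. Its coordinate $p+2j-1$ equals one, and its coordinate $p+2j$ exceeds one. This is a contradiction. □

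Proposition 1 should be read against the results of Tawarmalani and Richard [14]. For positively homogeneous $f$ and nonnegative $g$, under regularity assumptions, their Theorem 3 convexifies $f(x)\ge g(y)$ by treating the two sides separately and joining them with one link. Their Proposition 1 convexifies (1) for nonnegative exponents of any total degree when $x$ ranges over $\mathbb R^n_+$ and $t$ over a positive interval. That hull has treewidth two, by a chain of means like (2). Both results rely on homogeneity, which bounds on $x$ destroy. Their Example 1 shows that transforming each side once can fail for a nonhomogeneous function. This leaves open whether more links, other auxiliary variables, or another grouping of the variables can make up for the loss.

Several relaxation schemes offer such freedom. Suppose that a scheme follows a binary expression tree in which each $x_i$ occurs once, keeps at most $s$ variables per node, and constrains each node only jointly with its children. It then has treewidth at most $3s-1$. The recursive McCormick relaxation has $s=1$. It is exact for a product over the unit cube [13] or over a box symmetric about the origin, but not over every box [11]. Composite relaxations [7] keep several estimators at each node, and axis-aligned relaxations [16] tighten the local convex sets.

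For binary problems of bounded treewidth, the convex hull itself has a linear formulation of bounded treewidth [8]. For continuous polynomial problems of bounded treewidth, Bienstock and Muñoz [4] give approximate linear formulations whose size grows with the accuracy. The closest lower bounds that we know are of two kinds. Faenza, Muñoz, and Pokutta [6] bound the size of linear and semidefinite formulations of sets of given treewidth. Angulo and Dey [2] bound the number of linking constraints needed in binary problems when these are drawn from prescribed families. In our bounds, the links, the convex pieces, and the size are all arbitrary.

Our use of Theorem 1 adapts the fooling-set argument of communication complexity [9]. Abelson [1] bounded the number of real messages in smooth protocols. The next example shows how the convex version yields a numerical bound on the gap.

*Example 1* Consider $t\le x_1x_2x_3x_4$ over $[1,2]^4$. Let $T$ be strictly increasing, and link the blocks $(x_1,x_2)$ and $(x_3,x_4,t)$ by a variable representing $T(x_1x_2)$. The feasible points
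$$(1,1,1,1;\,1),\qquad(2,1,2,1;\,4),\qquad(2,2,2,2;\,16)$$
have links $T(1)$, $T(2)$, and $T(4)$. Write $T(2)=(1-s)T(1)+sT(4)$. The link cannot distinguish the middle point from this mixture of the outer points. Once the blocks are convexified, the relaxation therefore contains
$$(2,1,1+s,1+s;\ 1+15s)\qquad\text{and}\qquad(1+s,1+s,2,1;\ 4).$$
The concave envelope equals $2+6s$ at both points. The first point exceeds it by a factor of at least $5/4$ if $s\ge1/5$, and the second does so if $s\le1/5$. No choice of $T$ gives a gap below $5/4$. □

The rest of the paper determines how gap and treewidth trade off for exponents that are negative or at least one. The main result is Theorem 2. All our lower bounds use only points with $t=m(x)$, so they also apply to relaxations of the graph of $m$.

## 2 Exchange and Aggregation

Throughout this section, $0<l_i<u_i<\infty$ and each $b_i$ is negative or at least one. Define
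$$\omega_i=|b_i|\ln(u_i/l_i).$$
For a vector $v$, we write $v(S)=\sum_{i\in S}v_i$, and $\mathbf 1_S$ denotes the indicator vector of $S$.

Map each $x_i$ affinely to $\xi_i\in[0,1]$, with $\xi_i=1$ at the endpoint where $x_i^{b_i}$ is larger, and divide $t$ and $m$ by $\min_Hm$. Widths and gaps are unchanged. The monomial now takes the value $f(S)=e^{\omega(S)}$ at $\mathbf 1_S$. Let $F$ be its concave envelope over $[0,1]^n$.

It is known that $F$ is the Lovász extension of $f$ [10, 15]. We record the form of this fact that we need.

**Lemma 2** *Fix a linear order on $N$. Let $\alpha_i=f(C\cup\{i\})-f(C)$, where $C$ is the set of predecessors of $i$, and let $\Lambda(\xi)=1+\sum_i\alpha_i\xi_i$. Then $\Lambda\ge F$ on $[0,1]^n$. If $S(s)$, $0<s<1$, is a step function whose values are prefixes of the order, and $\xi=\int_0^1\mathbf 1_{S(s)}\,ds$, then*
$$F(\xi)=\Lambda(\xi)=\int_0^1f(S(s))\,ds.\tag{3}$$

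*Proof* Build a set $S$ by adding its elements in order. Adding $i$ increases $f$ by at most $\alpha_i$, with equality if $S$ is a prefix. Hence $f(S)\le\Lambda(\mathbf 1_S)$, with equality for prefixes. The monomial is convex in each variable separately, so its difference with $\Lambda$ is maximized at a vertex. Thus $F\le\Lambda$. Finally, concavity gives $F(\xi)\ge\int_0^1 f(S(s))\,ds=\Lambda(\xi)$. □

Formula (3) applies to every $\xi\in[0,1]^n$: order $N$ by nonincreasing $\xi_i$ and take $S(s)=\{i\mid\xi_i>s\}$. In particular, a convex set contains $G$ once it contains all points $(\mathbf 1_S,t)$ with $t\le f(S)$.

We begin with the lower bound, which extends Example 1 to arbitrary links.

**Proposition 2** *Suppose that a relaxation splits along $(I,J)$ with $k$ links, and let $a,c\ge0$. Assume that $I$ contains $k+1$ disjoint sets, each of $\omega$-weight at least $a$, and that $J$ contains $k+1$ disjoint sets, each of $\omega$-weight at least $c$. Then the gap is at least*
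$$\frac{1+e^{a+c}}{e^a+e^c}=1+\frac{(e^a-1)(e^c-1)}{e^a+e^c}.\tag{4}$$
*For $a=c$, this equals $\cosh a$.*

*Proof* Let the gap be $\gamma<\infty$. For $j=0,\dots,k+1$, let $I_j$ and $J_j$ be the unions of the first $j$ given subsets of $I$ and of $J$. Put $U_j=f(I_j)$ and $V_j=f(J_j)$. Apply Theorem 1 to the points $(\mathbf 1_{I_j\cup J_j},U_jV_j)$ of $G$.

Let $i(s)$ and $j(s)$ be the quantile functions of the resulting $\mu$ and $\nu$. They are nondecreasing, and $i(s)\ne j(s)$ because the supports are disjoint. The first point supplied by Theorem 1 is
$$\Big(\int_0^1\mathbf 1_{I_{i(s)}\cup J_{j(s)}}\,ds,\ \int_0^1U_{j(s)}V_{j(s)}\,ds\Big).$$
The sets $I_{i(s)}\cup J_{j(s)}$ are nested, so they are prefixes of one order. By (3),
$$\int_0^1U_{j(s)}V_{j(s)}\,ds\le\gamma\int_0^1U_{i(s)}V_{j(s)}\,ds .$$
The second point gives the same inequality with $i$ and $j$ exchanged. Adding the two and suppressing $s$, we get
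$$\int_0^1(U_iV_i+U_jV_j)\,ds\le\gamma\int_0^1(U_iV_j+U_jV_i)\,ds .$$
For $i>j$, the ratio of the two integrands is $(1+\rho\sigma)/(\rho+\sigma)$, where $\rho=U_i/U_j\ge e^a$ and $\sigma=V_i/V_j\ge e^c$. The case $i<j$ is symmetric. This ratio is nondecreasing in each argument for $\rho,\sigma\ge1$, so it is at least (4) for every $s$. Hence $\gamma$ is at least (4). □

We turn to upper bounds. The first uses the standard device of interpolating the exponential function.

**Proposition 3** *Let $k\ge2$ and $h=\omega(N)/(k-1)$. There is a polyhedral relaxation of pathwidth at most $k$ and gap at most $\min\{e^h,\ 1+h^2e^h/8\}$.*

*Proof* Let $\gamma$ denote the stated minimum. The linear interpolant of $e^p$ at $0,h,\dots,(k-1)h$ has the form
$$\varphi(p)=1+c_0p+\sum_{j=1}^{k-2}c_j(p-jh)_+,\qquad c_j\ge0,$$
and satisfies $e^p\le\varphi(p)\le\gamma e^p$ on $[0,\omega(N)]$. With $\xi\in[0,1]^n$ and $\lambda\in[0,1]^{k-2}$, impose
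$$s_0=1-\sum_{j=1}^{k-2}c_j\,jh\,\lambda_j,\qquad s_i\le s_{i-1}+\omega_i\Big(c_0\xi_i+\sum_{j=1}^{k-2}c_j\min\{\xi_i,\lambda_j\}\Big)\quad(i\in N),$$
where $s_n$ stands for $t$. The bags $\{\lambda,s_{i-1},s_i,\xi_i\}$ have $k+1$ variables each.

A point $(\mathbf 1_S,t)$ with $t\le f(S)$ is feasible: take $\lambda_j=1$ if $\omega(S)>jh$, and $\lambda_j=0$ otherwise. Conversely, for a feasible point let $p(s)=\omega(\{i\mid\xi_i>s\})$. Then
$$\sum_i\omega_i\min\{\xi_i,\lambda_j\}-jh\lambda_j=\int_0^{\lambda_j}(p(s)-jh)\,ds\le\int_0^1(p(s)-jh)_+\,ds .$$
It follows from (3) that $t\le\int_0^1\varphi(p(s))\,ds\le\gamma F(\xi)$. □

Propositions 2 and 3 do not match when the weights are uneven. A variable of very large weight uses up many interpolation intervals, yet it supplies only one of the disjoint sets in Proposition 2. We close the difference by discretizing the truncated sum $\sum_i\min\{\omega_i,\theta\}\xi_i$. The monomial may vary by an arbitrarily large factor within one interval of this sum. The following inequality keeps the error of second order nonetheless.

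**Lemma 3** *If $v,w\ge0$ and $-v\le d\le w$, then $e^{v-w+d}\le e^v+e^{-w}-1+d$.*

*Proof* The left side is convex in $d$ and the right side is affine, so it suffices to check the endpoints. There the claim reduces to $e^v\ge1+v$ and $e^{-w}\ge1-w$. □

**Proposition 4** *Let $\theta>0$ and $M=\lfloor\sum_i\min\{1,\omega_i/\theta\}\rfloor$. There is a polyhedral relaxation of pathwidth at most $3M+3$ and gap at most $e^{2\theta}$. If $\theta\le1/2$, its gap is at most $1+\theta^2$.*

*Proof* Let $E=\{i\mid\omega_i>\theta\}$, $A=N\setminus E$, and $a_i=\min\{\omega_i,\theta\}$. Note that $|E|\le M$. Assign to each $S\subseteq N$ the index $j(S)=\lfloor a(S)/\theta\rfloor\in\{0,\dots,M\}$. With $\mathbf e_0,\dots,\mathbf e_M$ the unit vectors of $\mathbb R^{M+1}$, define the polyhedron
$$\Pi=\operatorname{conv}\Big\{\big(\mathbf 1_{S\cap E},\ \mathbf e_{j(S)},\ \omega(S\cap A)\,\mathbf e_{j(S)},\ t\big)\ \Big|\ S\subseteq N,\ t\le f(S)\Big\}.$$
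Using vectors $\lambda,p,y^i\in\mathbb R^{M+1}$, consider the system
$$(\xi_E,\lambda,p,t)\in\Pi,\qquad p=\sum_{i\in A}\omega_iy^i,\qquad 0\le y^i\le\lambda,\quad \xi_i=\sum_{j=0}^My^i_j\quad(i\in A).\tag{5}$$
The variables in $A$ are disaggregated as in disjunctive programming [3], while those in $E$ are not copied. The system implies $\xi\in[0,1]^n$. Taking $y^i=\mathbf 1_S(i)\,\mathbf e_{j(S)}$ shows that it admits every $(\mathbf 1_S,t)$ with $t\le f(S)$. So (5) is a relaxation.

To bound the width, number $A$ as $1,\dots,|A|$. Introduce partial sums $p^0=0,p^1,\dots,p^{|A|}=p$, and substitute $y^i=(p^i-p^{i-1})/\omega_i$. The bags $\{\lambda,p^{i-1},p^i,\xi_i\}$, followed by $\{\lambda,p,\xi_E,t\}$, form a path decomposition. Each has at most $3M+4$ variables.

To bound the gap, fix a solution of (5). There is a probability vector $(\pi_S)_{S\subseteq N}$ such that
$$\xi_E=\sum_S\pi_S\mathbf 1_{S\cap E},\quad \lambda_j=\sum_{j(S)=j}\pi_S,\quad p_j=\sum_{j(S)=j}\pi_S\,\omega(S\cap A),\quad t\le\sum_S\pi_Sf(S).$$
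Order $N$ by nonincreasing $\xi_i$, and take $\alpha$ and $\Lambda$ from Lemma 2, so that $\Lambda(\xi)=F(\xi)$. Let $C_0,\dots,C_M$ be prefixes of this order, to be chosen below. For $S\subseteq N$ and $C=C_{j(S)}$, define
$$v=\omega\big(E\cap(S\setminus C)\big),\qquad w=\omega\big(E\cap(C\setminus S)\big),\qquad d=\omega(S\cap A)-\omega(C\cap A).$$
Then $f(S)=f(C)e^{v-w+d}$. Put $L(S)=f(C)(e^v+e^{-w}-1+d)$. We claim that, for every choice of the prefixes,
$$\sum_S\pi_SL(S)\le F(\xi).\tag{6}$$

Since $\Lambda$ agrees with $f$ at a prefix $C$ and dominates it at all other sets,
$$\alpha(D)\ge f(C)\big(e^{\omega(D)}-1\big)\ \text{ if }D\cap C=\emptyset,\qquad \alpha(D)\le f(C)\big(1-e^{-\omega(D)}\big)\ \text{ if }D\subseteq C.\tag{7}$$
In particular, $\alpha_i\ge f(C)\omega_i$ for $i\notin C$, and $\alpha_i\le f(C)\omega_i$ for $i\in C$. Using $f(C_j)=1+\alpha(C_j)$, we can write $\Lambda(\xi)$ as the sum over $j$ of
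$$\sum_{j(S)=j}\pi_S\Big(f(C_j)+\alpha(S\cap E)-\alpha(C_j\cap E)\Big)+\sum_{i\in A}\alpha_i\Big(y^i_j-\lambda_j\mathbf 1_{C_j}(i)\Big).$$
By (7), the first bracket is at least $f(C_j)(e^v+e^{-w}-1)$. The second bracket is nonnegative for $i\notin C_j$ and nonpositive for $i\in C_j$. Hence the second sum is at least
$$f(C_j)\sum_{i\in A}\omega_i\big(y^i_j-\lambda_j\mathbf 1_{C_j}(i)\big)=f(C_j)\big(p_j-\lambda_j\,\omega(C_j\cap A)\big)=f(C_j)\sum_{j(S)=j}\pi_S\,d .$$
This proves (6).

It remains to choose the prefixes so that $f(S)\le\gamma L(S)$ for all $S$, where $\gamma$ is the claimed gap. Let $n_+$ and $n_-$ be the cardinalities of $E\cap(S\setminus C)$ and $E\cap(C\setminus S)$. Then
$$\theta n_+\le v,\qquad\theta n_-\le w,\qquad a(S)-a(C)=\theta(n_+-n_-)+d.\tag{8}$$
We also use that consecutive prefixes differ in $a$-weight by at most $\theta$, and that $a(N)\ge M\theta$.

For the first bound, let $C_j$ be the last prefix with $a(C_j)\le j\theta$. Then $a(C_j)>(j-1)\theta$, so $\varepsilon=a(S)-a(C)$ lies in $[0,2\theta)$. By (8), $d-\varepsilon=\theta(n_--n_+)\in[-v,w]$. Lemma 3 gives
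$$f(S)\le e^{\varepsilon}f(C)\big(e^v+e^{-w}-1+d-\varepsilon\big)\le e^{2\theta}L(S).$$

For the second bound, let $\theta\le1/2$, and let $C_j$ be the first prefix with $a(C_j)\ge j\theta$. Then $j(C_j)=j$, and therefore
$$|\theta(n_+-n_-)+d|<\theta.\tag{9}$$
There are three cases.

- If $-v\le d\le w$, then $f(S)\le L(S)$ by Lemma 3.
- If $d>w$, put $\varepsilon=d-w>0$. By (8) and (9), $\theta n_++\varepsilon<\theta$. Hence $n_+=0$, $v=0$, and $\varepsilon<\theta$. Thus $f(S)=f(C)e^\varepsilon$ and $L(S)=f(C)(e^{-w}+d)\ge f(C)(1+\varepsilon)$.
- If $d<-v$, put $\varepsilon=d+v<0$. By (8) and (9), $\theta n_--\varepsilon<\theta$. Hence $n_-=0$, $w=0$, and $\varepsilon>-\theta$. Thus $f(S)=f(C)e^\varepsilon$ and $L(S)=f(C)(e^v+d)\ge f(C)(1+\varepsilon)$.

For $|\varepsilon|\le1/2$, we have $e^\varepsilon\le(1+\varepsilon)(1+\varepsilon^2)$. This follows from $e^\varepsilon\le1+\varepsilon+\varepsilon^2$ when $\varepsilon\ge0$, and from $e^\varepsilon\le1+\varepsilon+\varepsilon^2/2$ when $\varepsilon\le0$. So $f(S)\le(1+\theta^2)L(S)$ in all three cases. □

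## 3 Application to Monomial Inequalities over Boxes

We first specialize to the multilinear monomial.

**Corollary 1** *Let $m(x)=x_1\cdots x_n$ and $H=[1,r]^n$ with $r>1$. Every relaxation of treewidth at most $k$ has gap at least*
$$\cosh\Big(\Big\lfloor\frac n{3k+6}\Big\rfloor\ln r\Big)\ \ge\ \frac12\,r^{\lfloor n/(3k+6)\rfloor}.$$
*For $k\ge2$, some polyhedral relaxation of pathwidth at most $k$ has gap at most $r^{n/(k-1)}$.*

*Proof* The lower bound is trivial if $n<3k+6$. Otherwise, Lemma 1 with $\kappa_i=1$ gives a split with $k+1$ links and $|I|,|J|\ge n/3$. Each part contains $k+2$ disjoint sets of $\lfloor n/(3k+6)\rfloor$ indices, and Proposition 2 applies. The upper bound follows from Proposition 3. □

Here the nonconvex set has a description of treewidth two by partial products, and its envelope can be evaluated by sorting. Nevertheless, for fixed $r$, every convex relaxation of bounded treewidth has exponential gap. Even a gap polynomial in $n$ requires treewidth $\Omega(n/\log n)$.

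When the range of the product is fixed, we obtain the exact leading constant for pathwidth.

**Corollary 2** *Fix $\ell>0$, and let $m(x)=x_1\cdots x_n$ and $H=[1,e^{\ell/n}]^n$. Let $k\to\infty$ and $n/k\to\infty$. The infimum of the gap over relaxations of pathwidth at most $k$ is*
$$1+\Big(\frac18+o(1)\Big)\frac{\ell^2}{k^2}.$$
*Over relaxations of treewidth at most $k$, it lies between $1+(\frac19-o(1))\ell^2/k^2$ and this value.*

*Proof* Proposition 3 gives the upper bound. For the lower bounds, take the splits of Lemma 1 with $\kappa_i=1$, and use Proposition 2 with
$$a=\Big\lfloor\frac{|I|}{k+2}\Big\rfloor\frac\ell n,\qquad c=\Big\lfloor\frac{|J|}{k+2}\Big\rfloor\frac\ell n .$$
Then (4) equals $1+(1+o(1))\,|I||J|\,\ell^2/(2n^2k^2)$. We have $|I||J|=(1/4-o(1))n^2$ for pathwidth and $|I||J|\ge2n^2/9$ for treewidth. □

In this regime, no convex formulation of the same pathwidth improves on the leading term of the linear formulation in Proposition 3.

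We now treat general bounds and exponents. Moving the factors with negative exponents across turns (1) into an inequality between two monomials,
$$\prod_{i:\,b_i\ge1}x_i^{b_i}\ \ge\ t\prod_{i:\,b_i<0}x_i^{|b_i|}.$$

**Theorem 2** *Let $0<l_i<u_i<\infty$ and $b_i\in(-\infty,0)\cup[1,\infty)$ for all $i\in N$. For $\delta>0$, define*
$$K=\sum_{i\in N}\min\Big\{1,\ \frac{|b_i|\ln(u_i/l_i)}{\delta}\Big\}.$$
*Let $W$ be the least treewidth of a relaxation of $G$ with gap at most $\cosh\delta$. Then*
$$\frac K6-2\ <\ W\ \le\ 12K+3 .$$
*The upper bound is met by a polyhedral relaxation of pathwidth at most $12K+3$.*

*Proof* Consider a relaxation of treewidth $k$ with $K\ge6(k+2)$. Apply Lemma 1 with $\kappa_i=\min\{1,\omega_i/\delta\}$. It gives a split with $k+1$ links in which both parts have $\kappa$-weight at least $2(k+2)$.

From each part, repeatedly remove an inclusion-minimal set of $\kappa$-weight greater than one. Such a set has $\kappa$-weight at most two, so this can be done $k+2$ times. Every removed set has $\omega$-weight greater than $\delta$. By Proposition 2, the gap exceeds $\cosh\delta$. Hence $W>K/6-2$.

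For the upper bound, apply Proposition 4 with $\theta=\delta/4$. Then $M\le4K$, so the pathwidth is at most $12K+3$. If $\delta\le2$, the gap is at most $1+\delta^2/16\le\cosh\delta$. If $\delta>2$, it is at most $e^{\delta/2}\le e^\delta/2\le\cosh\delta$. □

Variables with lower bound zero behave differently. A perspective construction of the kind used in [14] handles all of them with one additional shared variable.

**Corollary 3** *In Theorem 2, allow $l_i=0$ for indices with $b_i\ge1$, and omit the indices with $l_i=0$ from the sum defining $K$. Then $K/6-2<W\le12K+4$.*

*Proof* Let $H'$ be the face of $H$ on which $x_i=u_i$ whenever $l_i=0$. The concave envelope over $H$ restricts to the concave envelope over $H'$. Fixing these variables in a relaxation therefore increases neither its gap nor its treewidth, and the lower bound follows from Theorem 2.

For the upper bound, write the polyhedral relaxation over $H'$ from Theorem 2 as $Dw\le c$, where $w=(x',t',z)$. Impose
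$$Dw\le\tau c,\qquad0\le\tau\le1,\qquad t\le t',\qquad(1-\tau)l_i\le x_i-x_i'\le(1-\tau)u_i\quad(i\in N).$$
Add $\tau$ to every bag, and attach the bags $\{\tau,x_i,x'_i\}$ and $\{t,t'\}$. The treewidth is at most $12K+4$.

Points of $G$ over vertices of $H'$ are feasible with $\tau=1$. At the other vertices of $H$ we have $m=0$, and the points of $G$ over them are feasible with $\tau=0$ and $w=0$. Since $m$ is convex in each variable separately, the projection contains $G$.

Now take a feasible point. If $\tau=0$, then $w$ is a recession direction of $Dw\le c$. Hence $x'=0$, $x\in H$, and $t\le t'\le0$. If $\tau>0$, then $x=\tau(x'/\tau)+(1-\tau)x''$ with $x'/\tau\in H'$ and $x''\in H$. Because $\operatorname{conc}_Hm$ is concave and nonnegative,
$$t\le(\cosh\delta)\,\tau\operatorname{conc}_Hm(x'/\tau)\le(\cosh\delta)\operatorname{conc}_Hm(x).\qquad\square$$

For exponents that are negative or at least one, these results determine the required treewidth, up to absolute multiplicative and additive constants, on every admissible box and at every accuracy. For exponents in $(0,1)$, we have treated only exact formulations with equal exponents on a cube (Proposition 1). The trade-off between width and gap for such exponents remains open.
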